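\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}

\title{Null Limits of Independence Tests for Mixed Data:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the empirical process behind the tests of Bucalo Jeli\'c, Cupari\'c
and Milo\v{s}evi\'c for independence between a nonnegative variable and a count
variable. Their main theorem says that, for an i.i.d.\ sample under independence
and an integrable nonnegative weight, this process has a Gaussian limit in the
weighted $L^2$ space. We give a short proof from the finite-dimensional central
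limit theorem. When the process is expanded in orthonormal bases of the two
marginal laws, each containing the constant function, its coefficients are
uncorrelated at every sample size. Replacing them by independent normal
variables gives the limit. The proof needs no $V$-statistic theory, no central
limit theorem in Hilbert space and no spectral theory. The same argument proves
the extensions to two independent vectors and to totally independent components,
which those authors state without proof. No moment assumptions are required.
\end{abstract}

\section{Introduction}

Many tests of independence compare an empirical transform of a joint
distribution with the product of its marginal counterparts (see e.g.\
\cite{Cs85,SRB07}). Their null distributions have been derived in several ways.
One can use the theory of degenerate $V$-statistics (see e.g.\
\cite{ZFGS16,PBSP18}), discretize the domain of the transform (see
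\cite{SRB07}), or truncate along the eigenfunctions of the limiting covariance
operator (see \cite{FR22}). The shortest route known to us is to approximate the
process by a sum of Hilbert space valued variables and to quote a central limit
theorem in that space (see e.g.\ \cite[Theorem 2 and Remark 4]{DFG26}, which
also covers dependent data). Here we give a more elementary derivation for the
tests for mixed data proposed by Bucalo Jeli\'c, Cupari\'c and Milo\v{s}evi\'c
\cite{BCM25}. We treat two variables first and vectors afterwards.

Suppose that $X$ has values in $\mathbb{R}_+=[0,\infty)$ and $Y$ has values in
$\mathbb{N}_0=\{0,1,\dots\}$. For $(s,t)\in D=\mathbb{R}_+\times[0,1]$, with
$0^0=1$, the Baringhaus--Gaigall transform and its margins are
\[
\psi(s,t)=E(e^{-sX}t^Y),\qquad L(s)=E(e^{-sX}),\qquad G(t)=E(t^Y).
\]
From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, one estimates
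$\psi-LG$ by
\begin{equation}\label{xin}
\xi_n(s,t)=\frac1n\sum_{i=1}^n e^{-sX_i}t^{Y_i}
-\frac1{n^2}\sum_{i=1}^n e^{-sX_i}\sum_{l=1}^n t^{Y_l}.
\end{equation}
Given an integrable weight $w\ge0$ on $D$, put $d\mu=w(s,t)\,ds\,dt$. The
statistics of \cite{BCM25} are
\begin{equation}\label{stat}
T_n=\int_D\xi_n^2\,d\mu,\qquad I_n=\int_D\xi_n\,d\mu .
\end{equation}

Both null distributions follow from the main result of that paper
\cite[Theorem 2.2]{BCM25}: if $X$ and $Y$ are independent, then $\sqrt n\,\xi_n$
has a Gaussian weak limit in $L^2(\mu)$. The proof there computes the first
projection of a $V$-statistic, asserts that the remainder is negligible in norm,
and ends with an implicit appeal to the central limit theorem in Hilbert space.
The projection can be avoided by centering the two factors in \eqref{xin}, which
is the short route mentioned above. In either version, the existence of the
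limit and the passage to infinite dimensions are left to the quoted theorem.

Our proof includes these two steps. We expand $e^{-sX}$ and $t^Y$ as functions
of the data, in orthonormal bases that need have no relation to the transform or
to the weight. One orthonormality relation then gives both the limit of the
coefficients and the exact truncation error for every $n$. The limit process is
an explicit series, and its covariance is read off from Parseval's identity.

The devices involved are classical. Products of marginal orthonormal functions
are Lancaster's tool for splitting the $\chi^2$ statistic into components (see
\cite{La69}). The closest arguments we know are those of Bergsma \cite{Be06} and
Zhang et al.\ \cite{ZPJS11}, who decompose quadratic dependence statistics along
eigenfunctions of marginal kernels, and that of Fern\'andez and Rivera
\cite[Theorem 1]{FR22}. The truncation step is standard (see
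\cite[Theorem 3.2]{Bi99} and \cite[Section 5.5.2]{Se80}), and it also underlies
a usual proof of the Hilbert space central limit theorem. The exact variance
factor $1-1/n$ appears, for characteristic functions, in
\cite[proof of Theorem 5]{SRB07}. Our contribution is to apply Lancaster's
expansion to the process itself, so that no operator has to be diagonalized and
no preliminary linearization in $L^2(\mu)$ is needed.

Section~\ref{sec:biv} contains the proof and its consequences for $T_n$ and
$I_n$. In Section~\ref{sec:multi} we prove the two multivariate results
\cite[Theorems 3.1 and 3.3]{BCM25} in the same way.

\section{Null asymptotics of $T_n$ and $I_n$}\label{sec:biv}

Write $\mathbb{H}_w=L^2(D,\mu)$, with inner product
$\langle\cdot,\cdot\rangle_w$ and norm $\|\cdot\|_w$, so that
$T_n=\|\xi_n\|_w^2$ and $I_n=\langle\xi_n,1\rangle_w$. Besides Slutsky's lemma
and the continuous mapping theorem, we use two textbook facts about weak
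convergence (see \cite[Sections 9.5 and 11.3]{Du02}).
\begin{itemize}
\item If $V_1,V_2,\dots$ are i.i.d.\ centered vectors in $\mathbb{R}^d$ with
identity covariance matrix, then $n^{-1/2}\sum_{i\le n}V_i$ converges weakly to
a standard normal vector.
\item Random elements $\zeta_n$ of a separable metric space converge weakly to
$\zeta$ if $EF(\zeta_n)\to EF(\zeta)$ for every bounded $1$-Lipschitz function
$F$.
\end{itemize}

Let $P_X$ and $P_Y$ be the marginal laws. Choose any orthonormal bases
$1,f_1,f_2,\dots$ of $L^2(P_X)$ and $1,g_1,g_2,\dots$ of $L^2(P_Y)$, and put
\[
c_{jk}(s,t)=E\big(e^{-sX}f_j(X)\big)\,E\big(t^Yg_k(Y)\big),\qquad j,k\ge1 .
\]
A basis may be finite, in which case the corresponding index has a finite
(possibly empty) range.

\begin{theorem}\label{main}
Suppose that $X$ and $Y$ are independent and that $w\ge0$ is integrable. Let
$Z_{jk}$ be independent standard normal variables. Then $\sqrt n\,\xi_n$
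converges weakly in $\mathbb{H}_w$ to the centered Gaussian process
$\xi=\sum_{j,k}Z_{jk}c_{jk}$, whose covariance function is
\begin{equation}\label{K}
K((s_1,t_1),(s_2,t_2))
=\big(L(s_1+s_2)-L(s_1)L(s_2)\big)\big(G(t_1t_2)-G(t_1)G(t_2)\big).
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{main}]
\emph{Expansion.} The rows and columns of the matrix $(\delta_{il}-1/n)$ sum to
zero, so
\[
\sqrt n\,\xi_n(s,t)=\frac1{\sqrt n}\sum_{i,l=1}^n\Big(\delta_{il}-\frac1n\Big)
\big(e^{-sX_i}-L(s)\big)\big(t^{Y_l}-G(t)\big).
\]
Expand the two centered factors in the $f_j(X_i)$ and the $g_k(Y_l)$. These mean
square convergent series may be multiplied, because $X_i$ and $Y_l$ are
independent, even for $i=l$, and $E(U^2V^2)=E(U^2)E(V^2)$ for independent $U,V$.
Thus, for each $u\in D$, in mean square,
\begin{equation}\label{series}
\sqrt n\,\xi_n(u)=\sum_{j,k}Z_{n,jk}\,c_{jk}(u),\qquad
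Z_{n,jk}=\frac1{\sqrt n}\sum_{i,l=1}^n\Big(\delta_{il}-\frac1n\Big)
f_j(X_i)g_k(Y_l).
\end{equation}
Parseval's identity, applied to each centered factor, gives
\begin{equation}\label{parseval}
\sum_{j,k}c_{jk}(u)c_{jk}(v)=K(u,v),\qquad\text{in particular}\qquad
\sum_{j,k}c_{jk}(u)^2\le1 .
\end{equation}

\emph{Coefficients.} The variables $f_j(X_i)$, indexed by $(j,i)$, are
orthonormal, since they are centered and the $X_i$ are independent. So are the
$g_k(Y_l)$, and the two families are independent. Therefore
\begin{equation}\label{ortho}
\text{the products } f_j(X_i)g_k(Y_l),\text{ indexed by }(j,k,i,l),
\text{ are orthonormal.}
\end{equation}
Hence the $Z_{n,jk}$ are orthogonal, with second moment
$n^{-1}\sum_{i,l}(\delta_{il}-1/n)^2=1-1/n$. Again by \eqref{ortho}, $Z_{n,jk}$
differs from $n^{-1/2}\sum_if_j(X_i)g_k(Y_i)$ by a variable with second moment
$1/n$. By the finite-dimensional central limit theorem, any finitely many of the
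$Z_{n,jk}$ converge jointly in law to the corresponding $Z_{jk}$.

\emph{Truncation.} Let $S_{n,m}$ and $S_m$ be the sums of $Z_{n,jk}c_{jk}$ and
of $Z_{jk}c_{jk}$ over $j,k\le m$. Since $\mu$ is finite, \eqref{parseval}
yields
\[
\varepsilon_m^2:=\sum_{\max(j,k)>m}\|c_{jk}\|_w^2\to0,\qquad m\to\infty .
\]
So $S_m$ converges in mean square in $\mathbb{H}_w$. By \eqref{parseval} it also
does so at each point, and the two limits agree at $\mu$-almost every point.
This defines $\xi$. As a mean square limit of the $S_m$, it is centered Gaussian
with covariance $K$. Orthogonality and Fubini's theorem give, for all $n$ and
$m$,
\[
E\|\sqrt n\,\xi_n-S_{n,m}\|_w^2\le\varepsilon_m^2,\qquad
E\|\xi-S_m\|_w^2=\varepsilon_m^2 .
\]
Consequently, for bounded $1$-Lipschitz $F:\mathbb{H}_w\to\mathbb{R}$,
\[
|EF(\sqrt n\,\xi_n)-EF(\xi)|\le|EF(S_{n,m})-EF(S_m)|+2\varepsilon_m .
\]
The first term on the right tends to zero as $n\to\infty$, because $F(S_{n,m})$
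is a fixed bounded continuous function of finitely many $Z_{n,jk}$. Letting
$m\to\infty$ finishes the proof.
\end{proof}

Spectral theory enters only when the law of $\|\xi\|_w^2$ is to be expressed
through eigenvalues. Let $A$ be the operator
$Ah(u)=\int_DK(u,v)h(v)\,d\mu(v)$ on $\mathbb{H}_w$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main},
\begin{itemize}
\item $nT_n\overset{d}{\to}\sum_i\lambda_iZ_i^2$, where
$\lambda_1\ge\lambda_2\ge\dots$ are the positive eigenvalues of $A$, counted
with multiplicity, and the $Z_i$ are independent standard normal variables;
\item $\sqrt n\,I_n\overset{d}{\to}\mathcal{N}(0,\sigma_w^2)$, where
$\sigma_w^2=\iint K(u,v)\,d\mu(u)\,d\mu(v)$. Thus $\sqrt n\,I_n/\sigma_w$ is
asymptotically standard normal whenever $\sigma_w>0$.
\end{itemize}
For $w(s,t)=e^{-as}t^b$ with $a,b>0$,
\[
\sigma_w^2=\Var\Big(\frac1{X+a}\Big)\Var\Big(\frac1{Y+b+1}\Big).
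\]
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
By continuous mapping, the two limits are $\|\xi\|_w^2$ and
$\langle\xi,1\rangle_w$. By Fubini's theorem,
$E\big(\langle\xi,h\rangle_w\langle\xi,h'\rangle_w\big)=\langle Ah,h'\rangle_w$.
\begin{itemize}
\item The kernel $K$ is bounded and symmetric and $\mu$ is finite, so $A$ is
compact and self-adjoint. Hence $\mathbb{H}_w$ has an orthonormal basis $(q_i)$
of eigenfunctions of $A$. The jointly Gaussian variables
$\langle\xi,q_i\rangle_w$ are uncorrelated, hence independent, and their
variances are the eigenvalues. Now use
$\|\xi\|_w^2=\sum_i\langle\xi,q_i\rangle_w^2$.
\item The variable $\langle\xi,1\rangle_w$ is centered normal with variance
$\langle A1,1\rangle_w=\sigma_w^2$.
\end{itemize}
The two factors in \eqref{K} are $\operatorname{Cov}(e^{-s_1X},e^{-s_2X})$ and
$\operatorname{Cov}(t_1^Y,t_2^Y)$. The last formula therefore follows from
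Fubini's theorem and
\begin{equation}\label{int}
\int_0^\infty e^{-s(x+a)}\,ds=\frac1{x+a},\qquad
\int_0^1t^{y+b}\,dt=\frac1{y+b+1}.
\end{equation}
\end{proof}

\begin{remark}
We have not used the finiteness of $E(X)$ and $E(Y)$, the continuity of $X$, or
the condition that $X$ and $Y$ vanish together, all of which appear in
\cite{BCM25}. The weight need not be continuous, strictly positive or of product
form.
\end{remark}

\begin{remark}
The almost sure limits in \cite[Theorem 2.1]{BCM25} also need only a scalar
limit theorem. For any joint law of $(X,Y)$, the strong law of large numbers
gives $\xi_n(u)\to(\psi-LG)(u)$ almost surely for each $u$. By Fubini's theorem,
almost surely this holds for $\mu$-almost every $u$. As $|\xi_n|\le1$, bounded
convergence gives $T_n\to\|\psi-LG\|_w^2$ and
$I_n\to\langle\psi-LG,1\rangle_w$ almost surely.
\end{remark}

\section{From two variables to many: Extending the proof}\label{sec:multi}

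Now let $\boldsymbol X\in\mathbb{R}_+^{r_1}$ and
$\boldsymbol Y\in\mathbb{N}_0^{r_2}$, with $r_1,r_2\ge1$ fixed, and suppose that
$n$ independent copies of $(\boldsymbol X,\boldsymbol Y)$ are observed. The
domain becomes $D=\mathbb{R}_+^{r_1}\times[0,1]^{r_2}$, and an integrable weight
$w\ge0$ defines $\mu$ and $\mathbb{H}_w$ as before. The special weight is
\begin{equation}\label{weight}
w(\boldsymbol s,\boldsymbol t)=\prod_{k=1}^{r_1}e^{-a_ks_k}
\prod_{k=1}^{r_2}t_k^{b_k},\qquad a_k>0,\ b_k\ge0 .
\end{equation}
Put $r=r_1+r_2$ and $(W_1,\dots,W_r)=(\boldsymbol X,\boldsymbol Y)$. For the
weight \eqref{weight}, let $R_k=1/(W_k+a_k)$ if $k\le r_1$, and
$R_k=1/(W_k+b_{k-r_1}+1)$ if $k>r_1$.

\subsection{Independence of two random vectors}

Define $L$, $G$, $\xi_n$, $T_n$, $I_n$, $c_{jk}$ and $K$ by the earlier
formulas, reading $sX$ as a scalar product, $t^Y$ as the product of the
componentwise powers, and $t_1t_2$ as a componentwise product.

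\begin{theorem}\label{vec}
Suppose that $\boldsymbol X$ and $\boldsymbol Y$ are independent and that
$w\ge0$ is integrable. Then the conclusion of Theorem \ref{main} and both limits
in Corollary \ref{cor} hold. For the weight \eqref{weight},
\[
\sigma_w^2=\Var\Big(\prod_{k\le r_1}R_k\Big)\Var\Big(\prod_{k>r_1}R_k\Big).
\]
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{vec}]
Apart from independence and the finiteness of $\mu$, the proofs of the limits in
Section \ref{sec:biv} use only that the $L^2$ spaces are separable and that
$e^{-sx}$ and $t^y$ are jointly measurable with values in $[0,1]$. These
properties hold for vectors, so the proofs apply verbatim. The variance formula
follows by using \eqref{int} in each coordinate.
\end{proof}

\subsection{Total independence}

Write $u=(u_1,\dots,u_r)$ for $(\boldsymbol s,\boldsymbol t)$ and $W_{ik}$ for
the $k$th component of the $i$th observation. Let $h_k(u,x)=e^{-u_kx}$ for
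$k\le r_1$, and $h_k(u,x)=u_k^x$ for $k>r_1$. The relevant process is
\[
\widetilde\xi_n(u)=\frac1n\sum_{i=1}^n\prod_{k=1}^rh_k(u,W_{ik})
-\prod_{k=1}^r\frac1n\sum_{i=1}^nh_k(u,W_{ik}),
\]
and $\widetilde T_n$, $\widetilde I_n$ are obtained from it as in \eqref{stat}.
For $u,v\in D$ put
\[
\alpha_k=E\big(h_k(u,W_k)\big)E\big(h_k(v,W_k)\big),\qquad
\beta_k=E\big(h_k(u,W_k)h_k(v,W_k)\big).
\]
Thus $\beta_k$ is the Laplace transform of $W_k$ at $u_k+v_k$ if $k\le r_1$, and
its probability generating function at $u_kv_k$ otherwise.

\begin{theorem}\label{tot}
Suppose that $W_1,\dots,W_r$ are independent and that $w\ge0$ is integrable.
Then $\sqrt n\,\widetilde\xi_n$ converges weakly in $\mathbb{H}_w$ to a centered
Gaussian process with covariance function
\begin{equation}\label{Kt}
\widetilde K(u,v)=\prod_{k=1}^r\beta_k+(r-1)\prod_{k=1}^r\alpha_k
-\sum_{k=1}^r\beta_k\prod_{l\ne k}\alpha_l .
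\end{equation}
Both limits in Corollary \ref{cor} hold for $\widetilde T_n$ and
$\widetilde I_n$, with $\widetilde K$ in place of $K$. For the weight
\eqref{weight}, the limiting variance of $\sqrt n\,\widetilde I_n$ is the right
side of \eqref{Kt} with $(ER_k)^2$ in place of $\alpha_k$ and $E(R_k^2)$ in
place of $\beta_k$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{tot}]
For each $k$ choose an orthonormal basis $f_{k,0}=1,f_{k,1},f_{k,2},\dots$ of
$L^2(P_{W_k})$. For $\boldsymbol j=(j_1,\dots,j_r)$ put
\begin{align*}
c_{\boldsymbol j}(u)&=\prod_{k=1}^rE\big(h_k(u,W_k)f_{k,j_k}(W_k)\big),\\
Z_{n,\boldsymbol j}&=\sqrt n\,\Big(\frac1n\sum_{i=1}^n\prod_{k=1}^r
f_{k,j_k}(W_{ik})-\prod_{k=1}^r\frac1n\sum_{i=1}^nf_{k,j_k}(W_{ik})\Big).
\end{align*}
The variable $\widetilde\xi_n(u)$ is a finite linear combination of products
$\prod_kh_k(u,W_{i_kk})$ with independent factors. Expanding the factors gives
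$\sqrt n\,\widetilde\xi_n(u)=\sum_{\boldsymbol j}Z_{n,\boldsymbol j}
c_{\boldsymbol j}(u)$ in mean square.

Let $B=\{k:j_k\ne0\}$ and $p=|B|$. If $p\le1$, then $Z_{n,\boldsymbol j}=0$, so
only the set $J$ of indices with $p\ge2$ contributes. For $\boldsymbol j\in J$,
\[
Z_{n,\boldsymbol j}=\frac1{\sqrt n}\sum_{(i_k)\in\{1,\dots,n\}^B}
\big(\mathbf 1\{\text{all $i_k$ are equal}\}-n^{1-p}\big)
\prod_{k\in B}f_{k,j_k}(W_{i_kk}).
\]
For each $k$, the constant $1$ and the variables $f_{k,j}(W_{ik})$, $j\ge1$,
$i\le n$, form an orthonormal family, and these $r$ families are independent.
So the displayed products are orthonormal as $\boldsymbol j$ and $(i_k)_{k\in B}$
vary. Hence the $Z_{n,\boldsymbol j}$ are orthogonal, with second moment
$1-n^{1-p}\le1$. Moreover, $Z_{n,\boldsymbol j}$ differs from
$n^{-1/2}\sum_i\prod_kf_{k,j_k}(W_{ik})$ by a variable with second moment
$n^{1-p}\le1/n$. Any finitely many of the $Z_{n,\boldsymbol j}$,
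$\boldsymbol j\in J$, therefore converge jointly in law to independent standard
normal variables.

By Parseval's identity, the sum of $c_{\boldsymbol j}(u)c_{\boldsymbol j}(v)$
over all $\boldsymbol j$ is $\prod_k\beta_k$. The term with $B=\emptyset$ equals
$\prod_k\alpha_k$, and the terms with $B=\{k\}$ add up to
$(\beta_k-\alpha_k)\prod_{l\ne k}\alpha_l$. Subtracting these, we get
\[
\sum_{\boldsymbol j\in J}c_{\boldsymbol j}(u)c_{\boldsymbol j}(v)
=\widetilde K(u,v),\qquad
\sum_{\boldsymbol j\in J}c_{\boldsymbol j}(u)^2\le1 .
\]
These are all the facts used in the truncation step of the proof of Theorem
\ref{main}. That step, with partial sums over $\boldsymbol j\in J$ such that
$\max_kj_k\le m$, gives the weak convergence. The limits of the statistics follow
as in Corollary \ref{cor}. Finally, each term of \eqref{Kt} is a product over the
coordinates. By \eqref{int}, integration in $u_k$ and $v_k$ against the weight
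\eqref{weight} turns $\alpha_k$ into $(ER_k)^2$ and $\beta_k$ into $E(R_k^2)$.
\end{proof}

\section{Conclusion}

We have derived the null limit theorems of \cite{BCM25}, for i.i.d.\ samples of
fixed dimension and every integrable nonnegative weight, from the
finite-dimensional central limit theorem and Parseval's identity. Under
independence, the normalized empirical process and its limit are series in the
same deterministic functions. In both, the coefficients are uncorrelated and have
variance at most one, so a single truncation serves all sample sizes. Passing to
total independence changes only the set of indices in the series.

\end{document}
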